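# Hiding Identities with Short Messages: Alphabet Size Versus Group Size Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Girgis, Data, and Diggavi showed that a server can estimate a list of $d$ values under local differential privacy (LDP), without knowing how many users hold each value, if every value is held by $\omega(\sqrt n)$ of the $n$ users. Each of their users sends $d$ real numbers and $d$ bits. We determine how far these messages can be shortened in the same model, which has one round, no public randomness, and a worst-case assignment of users to values. Fix $d\ge2$, a privacy level $\epsilon\le1$, and an integer $L\ge1$. We prove that the smallest message alphabet allowing consistent estimation from groups of size $\omega(n^{1-1/(2L)})$ has either $d+\lceil (d-1)/(2^L-1)\rceil$ symbols or one more. Exactly $2d-1$ symbols are needed to retain the $\omega(\sqrt n)$ condition. When the smallest group is a sufficiently small constant fraction of the users, the risk is bounded away from zero with $d$ symbols and exponentially small with $d+1$.**

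## I. Introduction

Differential privacy [2] limits what a released statistic reveals about one person. In its local version (LDP) [3], users randomize their own data before sending it. The randomized message can be much longer than the data, so the cost of a local scheme includes its message length as well as its error.

We consider the problem introduced by Girgis, Data, and Diggavi [1]. Each of $n$ users sees one entry of an ordered list of $d$ values. A server wants the list, but must not learn which entry any user sees. For example, the occupants of $d$ rooms may report their room's temperature while hiding their location. We call the users who see a given entry a *group*. The schemes of [1] are consistent when all groups have size $\omega(\sqrt n)$, and their stated risk bounds have the same order whether or not the group sizes are known.

We ask what remains possible when each user sends one of $q$ symbols. Unknown group sizes then act as $d-1$ nuisance parameters, which occupy $d-1$ of the $q-1$ dimensions of an output distribution. We show that a single further dimension is enough to recover the whole list. However, each halving of the number of spare dimensions raises the power of $n$ required of the group sizes.

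**Our contributions.** All results are for fixed $d\ge2$ and $0<\epsilon\le1$, with non-interactive, private-coin mechanisms and a worst-case assignment, as in [1].

- Our main result is a lower bound for unknown group sizes. For $d<q\le2d-2$, consistency requires groups of size at least $n^{1-1/(2\gamma^*)-o(1)}$, where $\gamma^*=\log_2\frac{q-1}{q-d}$. Users may run different mechanisms, with arbitrary dependence on their values.
- We give a layered mechanism that matches this bound to within one symbol at each of the group sizes $n^{1/2},n^{3/4},n^{5/6},\dots$. These need about $2d,\ 4d/3,\ 8d/7,\dots$ symbols.
- We find the exact alphabet sizes, $2d-1$ and $d+1$, at the two ends of this trade-off.
- We observe that with known group sizes, two symbols suffice for groups of size $\omega(\sqrt n)$. The whole trade-off is therefore a cost of not knowing these sizes.

**Related work:** The closest lower bound is due to Acharya and Sun [4]. They show that private-coin frequency estimation on worst-case inputs has error $\Omega(1/q)$ when the domain has more than $4q$ elements. We borrow their idea of giving each user its own input distribution. Their proof uses a linear dependence among $q+1$ inputs. Only $d$ distinct inputs can be present in our problem, so that argument does not cover $q\ge d$, where our trade-off lies. With public randomness, one bit per user suffices [5].

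Schemes for key-value data and multi-group aggregation [6], [7] randomize an index together with a bit, so the sufficiency of about $2d$ symbols is essentially known. We know of no earlier guarantee with substantially fewer symbols in the present model. Kent, Berrett, and Yu [8] obtain exponentially small risk when all users hold the same value, using exponentially long messages. What is new in our exponential bound is the minimal alphabet.

Our mechanism is a form of superposition coding [9], with the group sizes playing the role of unknown fading coefficients [10]. Our lower bounds rest on non-embedding statements in the spirit of the van Kampen–Flores theorem [11]. Their proofs use familiar ideas: same-type subconfigurations [12], maximum-volume bases, and the link between cycles and determinants exploited in [13].

**Paper organization.** Section II gives the model, Section III states the results and the algorithm, and Section IV contains the proofs.

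## II. Problem Formulation

Let $\Theta=[C_{\min},C_{\max}]^d$ and $b=C_{\max}-C_{\min}>0$. For a list $\boldsymbol\theta\in\Theta$ and an assignment $\mathbf a\in[d]^n$, user $i$ knows $a_i$ and $\theta_{a_i}$. Let $\alpha_k$ be the fraction of users with $a_i=k$. Throughout, $d\ge2$ and $0<\epsilon\le1$.

### A. LDP Mechanisms with $q$ Outputs

User $i$ sends $Y_i\in[q]$, drawn from $Q_i(\cdot\mid\theta_{a_i},a_i)$ independently of the other users. We write $m=q-1$.

**Definition 1** ([1]). A mechanism $Q$ is $\epsilon$-LDP if $Q(y\mid\theta_j,j)\le e^\epsilon Q(y\mid\theta_k,k)$ for all $y$, all $\boldsymbol\theta\in\Theta$, and all $j,k\in[d]$.

### B. Minimax Risk Estimation

For $\delta>0$, let $\mathcal A_\delta$ be the set of assignments with $\min_k\alpha_k\ge\delta$, which we assume is nonempty. All parties know $\delta$. Define
$$r^q_{\epsilon,n,d}(\delta)=\inf_{Q_1,\dots,Q_n}\ \inf_{\hat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in\Theta}\ \sup_{\mathbf a\in\mathcal A_\delta}\mathbb E\|\hat{\boldsymbol\theta}(Y^n)-\boldsymbol\theta\|_2^2,\tag{1}$$
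where the $Q_i$ are $\epsilon$-LDP with outputs in $[q]$. We abbreviate this to $r^q(\delta)$. It is nonincreasing in both $q$ and $\delta$.

**Assumption 1.** The frequency vector $\boldsymbol\alpha$ is known when the mechanisms and the estimator are designed.

Under this assumption, the last supremum in (1) runs over assignments with frequencies $\boldsymbol\alpha$, and we denote the risk by $r^{q,\boldsymbol\alpha}$. Only Theorem 1 uses the assumption.

**Remark 1.** As in [1], the assignment may depend on the mechanisms. This is essential to our lower bounds. Since $d$ is fixed and $\Theta$ is bounded, our statements about consistency also hold for the $\ell_1$ and $\ell_\infty$ losses.

## III. Main Results

We begin with known frequencies as a benchmark. Theorems 2 and 3 then give the two sides of the trade-off for the general case, and Theorem 4 treats its ends.

### A. A One-Bit Algorithm under Assumption 1

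**Theorem 1.** *Fix $d$ and let $\alpha^*=\min_k\alpha_k$. If $n(\epsilon\alpha^*)^2\to\infty$, then $r^{2,\boldsymbol\alpha}\to0$.*

### B. An $\epsilon$-LDP Algorithm and its Risk for the General Case

**Theorem 2.** *Let $L\ge1$ be an integer with $q-1\le2^L(q-d-\frac12)$. If $T:=n\epsilon^2\delta^{2L}\ge2$, then*
$$r^q(\delta)\le C\,b^2\left(\frac{\ln T}{T}\right)^{1/L},$$
*where $C$ depends only on $d,q,L$. The bound is achieved with the same mechanism at every user.*

The algorithm represents quantized inputs by vectors $v_{ik}(x)\in\mathbb R^m$, where $i\in[n]$, $k\in[d]$, and $x\in[N]$. For $\mathbf x\in[N]^d$, define the compact convex set
$$\mathcal K_{\mathbf x}=\Big\{\Big(\sum_k\beta_{ik}v_{ik}(x_k)\Big)_{i\in[n]}:\ \beta_{ik}\ge0,\ \sum_k\beta_{ik}=1\ \forall i,\ \sum_i\beta_{ik}\ge\delta n\ \forall k\Big\}.$$

---
**Algorithm 1** SHORT-EST: $\epsilon$-LDP estimation with $q$ symbols

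**Inputs:** Nonnegative vectors $v_{ik}(x)$ of $\ell_1$ norm at most 2, for which the sets $\mathcal K_{\mathbf x}$ are disjoint.

1. Split $[C_{\min},C_{\max}]$ into $N$ equal cells. User $i$ finds the cell $x$ of its value and sets $v=v_{ia_i}(x)$.
2. It sends $y\in[m]$ with probability $(1+\epsilon v_y/4)/q$, and sends $q$ with probability $(1-\epsilon\|v\|_1/4)/q$.
3. The server forms $\hat v\in\mathbb R^{nm}$ with $\hat v_{iy}=\frac4\epsilon(q\,\mathbf 1\{Y_i=y\}-1)$.
4. For each pair $\mathbf x\ne\mathbf x'$, it takes the perpendicular bisector of a shortest segment between $\mathcal K_{\mathbf x}$ and $\mathcal K_{\mathbf x'}$. It says that $\mathbf x$ beats $\mathbf x'$ if $\hat v$ is strictly on the side of $\mathcal K_{\mathbf x}$.
5. If some $\mathbf x$ beats all others, it outputs the centers of the cells $x_1,\dots,x_d$. Otherwise it outputs any point of $\Theta$.

---

For Theorem 2, the indices are arranged in $L$ levels of decreasing signal strength. An index uses one coordinate to convey its group size and another to convey its value. Once the value is decoded, its contribution to the second coordinate can be subtracted. Half of the coordinates are thus available again at the next level.

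### C. A Lower Bound for the General Case

The next theorem shows that this halving cannot be improved.

**Theorem 3.** *Let $q\ge d$, and let $\gamma\ge1$ be a real number with $2^\gamma(q-d)<q-1$. There is $c=c(d,q,\gamma)>0$ such that*
$$r^q(\delta)\ge c\,b^2\qquad\text{whenever}\qquad n\ge1/c,\quad\delta\le c,\quad n\epsilon^2\delta^{2\gamma}\le c.$$

For fixed $d$ and $\epsilon$, let $q_L^*$ be the least $q$ such that $r^q(\delta_n)\to0$ for every sequence with $n\delta_n=\omega(n^{1-1/(2L)})$.

**Corollary 1.** *For every integer $L\ge1$,*
$$q_L\le q_L^*\le q_L+1,\qquad\text{where}\qquad q_L=d+\left\lceil\frac{d-1}{2^L-1}\right\rceil.$$
*If $q<q_L$, the risk stays bounded away from zero even for $n\delta_n=n^{1-1/(2L)+\xi}$, for some $\xi=\xi(d,L)>0$.*

### D. The Two Ends of the Trade-off

**Theorem 4.** *Fix $d\ge2$.*

*(a) If $n\epsilon^2\delta^2\to\infty$, then $r^{2d-1}(\delta)\to0$. Hence $q_1^*=2d-1$.*

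*(b) For every $\delta$, we have $r^{d+1}(\delta)\le Cb^2e^{-cn\epsilon^2}$, where $C,c>0$ depend only on $d,\delta$.*

*(c) There is $c=c(d)>0$ such that $r^d(\delta)\ge cb^2$ whenever $\delta\le c$ and $n\ge1/c$. This holds even without the privacy constraint.*

For $d=100$, these results give the following.

| Smallest group | Least number of symbols |
|---|---|
| $\omega(n^{1/2})$ | 199 |
| $\omega(n^{3/4})$ | 133 or 134 |
| $\omega(n^{5/6})$ | 115 |
| $\delta n$, with $\delta$ small and fixed | 101 |

For $L\ge2$ we do not always decide between $q_L$ and $q_L+1$. The constants in our lower bounds come from iterated pigeonhole and Ramsey arguments and deteriorate very quickly with $d$. These bounds therefore identify asymptotic thresholds and do not give practical sample sizes.

## IV. Proofs

Unmarked norms are Euclidean.

### A. Upper Bounds

***Proof of Theorem 1.*** Use steps 1 and 2 of Algorithm 1 with $q=2$ and $v_{ik}(x)=(\alpha^*/\alpha_k)(x-1)N^{-k}$. Privacy is checked in Lemma 1 below. The expected fraction of users sending 1 is
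$$\frac12+\frac{\epsilon\alpha^*}8\sum_k(x_k-1)N^{-k}.$$
For distinct $\mathbf x$, these numbers are at least $\epsilon\alpha^*/(8N^d)$ apart. By Hoeffding's inequality, the server recovers $\mathbf x$ with probability tending to one. Thus $\limsup r^{2,\boldsymbol\alpha}\le db^2/N^2$ for every $N$. ∎

**Lemma 1.** *SHORT-EST is $\epsilon$-LDP. If the sets $\mathcal K_{\mathbf x}$ are pairwise at distance at least $\Delta>0$, its risk is at most*
$$db^2\left(N^{-2}+N^de^{-\epsilon^2\Delta^2/(128q^2)}\right).$$

*Proof.* **Proof of $\epsilon$-LDP.** For any two inputs, the probabilities of an output have ratio at most $\max\{1+\epsilon/2,(1-\epsilon/2)^{-1}\}\le e^\epsilon$.

**Proof of the risk bound.** Let $\mathbf x$ be the true vector of cells. Then $\mathbb E\hat v\in\mathcal K_{\mathbf x}$, so $\mathbb E\hat v$ is at distance at least $\Delta/2$ from each bisector involving $\mathbf x$. Let $(\zeta_i)_{i\in[n]}$ be the unit normal of such a bisector. The variables $\langle\zeta_i,\hat v_i\rangle$ are independent, with ranges of length at most $8q\|\zeta_i\|/\epsilon$. By Hoeffding's inequality, $\mathbf x$ fails this comparison with probability at most $e^{-\epsilon^2\Delta^2/(128q^2)}$. A union bound completes the proof. ∎

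**The layered vectors.** Assume the condition on $q$ in Theorem 2. Initially all $m$ coordinates are free. At each level $\ell=1,\dots,L-1$, pair up the free coordinates, possibly leaving one over. Each pair is a *slot*, with one *count* coordinate and one *value* coordinate. Only the count coordinate ceases to be free.

This leaves $m_L=\lceil m/2^{L-1}\rceil\le2(q-d)-1$ free coordinates. At level $L$, reserve one of them as the value coordinate of index $d$, and pair up the others into slots. The total number of slots is
$$m-m_L+\lfloor(m_L-1)/2\rfloor=m-1-\lfloor m_L/2\rfloor\ge d-1.$$

Give distinct slots to the indices $1,\dots,d-1$. Let $\ell(k)$ be the level of index $k$, and let $f_k,p_k$ be the unit vectors of its count and value coordinates. Here $\ell(d)=L$ and $f_d=0$. For an integer $M\ge1$, put $s=\delta/(4M)$ and
$$v_k(x)=s^{\ell(k)-1}\Big(f_k+\frac xMp_k\Big),\qquad x\in[M].\tag{2}$$

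**Lemma 2.** *Let $\mathbf x,\mathbf x'\in[M]^d$ differ at $k$ and agree at all indices of level less than $\ell(k)$. Let $\beta,\beta'$ be probability vectors with $\beta_k\ge\delta/2$. Then $w=\sum_j\beta_jv_j(x_j)-\sum_j\beta'_jv_j(x'_j)$ satisfies*
$$\|w\|\ge\Delta_0:=s^L/(d2^{L-1}).$$

*Proof.* Let $\ell=\ell(k)$. Write $w=\sum_j(A_jf_j+B_jp_j)$, where
$$A_j=s^{\ell(j)-1}(\beta_j-\beta_j'),\qquad B_j=s^{\ell(j)-1}(\beta_jx_j-\beta_j'x_j')/M.$$
If $\ell(j)<\ell$, then $|B_j|\le|A_j|$. For $j\ne d$, the count coordinate of $j$ in $w$ equals $A_j$ plus at most one $B$-term from each earlier level. Induction on the level gives
$$|A_j|\le2^{\ell(j)-1}\|w\|\qquad(j\ne d,\ \ell(j)\le\ell).$$
Since $\sum_j(\beta_j-\beta'_j)=0$, we also have $|A_d|\le\sum_{j<d}|A_j|$. Whether or not $k=d$, it follows that $|A_k|\le(d-1)2^{L-1}\|w\|$.

The value coordinate of $k$ contains $B_k$, at most one $B$-term from each earlier level, and a total of absolute value at most $s^\ell$ from later levels. Hence $|B_k|\le2^{\ell-1}\|w\|+s^\ell$, and
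$$2s^\ell\le s^{\ell-1}\beta_k\frac{|x_k-x'_k|}M=\Big|B_k-\frac{x_k'}MA_k\Big|\le d2^{L-1}\|w\|+s^\ell.$$
The claim follows because $s^\ell\ge s^L$. ∎

***Proof of Theorem 2.*** Give every user the vectors (2) with $M=N$. For points of $\mathcal K_{\mathbf x}$ and $\mathcal K_{\mathbf x'}$, apply Lemma 2 to the averages of their $n$ blocks. By Cauchy–Schwarz, the points are at least $\sqrt n\Delta_0$ apart. Lemma 1 gives
$$r^q(\delta)\le db^2\big(N^{-2}+N^de^{-c_0T/N^{2L}}\big)$$
for some $c_0=c_0(d,q,L)\in(0,1]$. Take $N=\lfloor(c_0T/((d+2)\ln T))^{1/(2L)}\rfloor\le T$. If $N\ge1$, the second term is at most $N^dT^{-d-2}\le N^{-2}$, which proves the bound. If $N=0$, then $\ln T/T$ is bounded below, and the trivial bound $db^2$ suffices. ∎

***Proof of Theorem 4(a).*** Here $m=2d-2$. Fix $N$ and take the $dN$ points $\frac1m(y,y^2,\dots,y^m)$ with $y\in\{\frac1{dN},\frac2{dN},\dots,1\}$. Any $2d-1$ of them are affinely independent. Let $(k,x)\mapsto v_{ik}(x)$ be a bijection onto these points, cycling through all $(dN)!$ bijections as $i$ varies. Consider points of $\mathcal K_{\mathbf x}$ and $\mathcal K_{\mathbf x'}$, where $x_k\ne x_k'$.

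If $\mathbf x$ and $\mathbf x'$ agree somewhere, the $i$-th blocks involve at most $2d-1$ points. By affine independence, the blocks are at least $c_N\beta_{ik}$ apart, for a constant $c_N>0$. Moreover, $\sum_i\beta_{ik}^2\ge n\delta^2$.

If they agree nowhere, at least $\lfloor n/(dN)!\rfloor$ users place all points of $\mathbf x$ before all points of $\mathbf x'$ on the curve. For these users, the first coordinates of the blocks differ by at least $1/(mdN)$.

For large $n$, Lemma 1 therefore applies with $\Delta^2=c'_Nn\delta^2$, for some $c'_N>0$. This gives $\limsup r^{2d-1}(\delta)\le db^2/N^2$ for every $N$. The matching bound $q_1^*\ge2d-1$ is part of Corollary 1. ∎

***Proof of Theorem 4(b).*** Use (2) with $q=d+1$, $L=\lceil\log_2d\rceil+1$, and $M=\lceil8/\delta\rceil$. By the Chernoff bound, a uniform word in $[M]^n$ agrees with a given word in at least $\delta n/4$ places with probability at most $e^{-\delta n/24}$. For any $N\le\lceil e^{\delta n/24}\rceil$, greedy selection thus gives words $W(1),\dots,W(N)$ with fewer than $\delta n/4$ pairwise agreements. Set $v_{ik}(x)=v_k(W_i(x))$.

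Given $\mathbf x\ne\mathbf x'$, choose $k$ of least level with $x_k\ne x'_k$. At any point of $\mathcal K_{\mathbf x}$, at least $\delta n/2$ users have $\beta_{ik}\ge\delta/2$. At least $\delta n/4$ of them also have $W_i(x_k)\ne W_i(x_k')$, and Lemma 2 applies to each of these. So Lemma 1 holds with $\Delta^2=\delta n\Delta_0^2/4$, and the risk is at most $db^2(N^{-2}+N^de^{-c_1n\epsilon^2})$, where $c_1=c_1(d,\delta)>0$. Take $N=\lceil e^{c_2n\epsilon^2}\rceil$ with $c_2=\min\{\delta/24,\,c_1/(2d)\}$. ∎

### B. The Main Lower Bound

Fix the mechanisms. Identify $x\in[N]$ with the value $C_{\min}+bx/N$, and let $Q_{ik}(x)$ be the output distribution of user $i$ with index $k$ and this value.

**Lemma 3.** *Let $\delta n\ge4\ln(8d)$, and let $\mathbf x\ne\mathbf x'\in[N]^d$ agree in some coordinate. Suppose that there is a nonempty set $G$ of users, with probability vectors $\beta_i,\beta'_i$ on $[d]$ whose entries are all at least $2\delta n/|G|$, such that*
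$$\sum_{i\in G}\chi^2\Big(\sum_k\beta_{ik}Q_{ik}(x_k)\ \Big\|\ \sum_k\beta'_{ik}Q_{ik}(x'_k)\Big)\le\frac12.$$
*Then every estimator has worst-case risk at least $b^2/(32N^2)$.*

*Proof.* Give every user outside $G$ an index at which the lists agree. Draw the indices of the users in $G$ independently, from $\beta_i$ under $\mathbf x$ and from $\beta'_i$ under $\mathbf x'$. Since $\chi^2$ bounds the Kullback–Leibler divergence, Pinsker's inequality shows that the two laws of $Y^n$ have total variation distance at most $1/2$. Under one of them, the estimation error is therefore at least $b/(2N)$ with probability at least $1/4$.

Each group has expected size at least $2\delta n$. By the Chernoff bound, $\Pr[\mathbf a\notin\mathcal A_\delta]\le de^{-\delta n/4}\le1/8$. So for some $\mathbf a\in\mathcal A_\delta$, the error is at least $b/(2N)$ with probability at least $1/8$. ∎

The next lemma supplies two nearly equal mixtures for each user. It matters that $N$ does not depend on $\tau$, because one pair of lists will then work for a constant fraction of the users.

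**Lemma 4.** *Let $m\ge t\ge1$ and $D=m-t$, and let $\gamma\ge1$ satisfy $2^\gamma D<m$. There are $N$ and $\tau_0>0$, depending only on $m,t,\gamma$, with the following property. For every $0<\tau\le\tau_0$ and all vectors $u_k(x)$, $k\in[t]$, $x\in[N]$, in the unit ball of $\mathbb R^m$, there are $\mathbf x\ne\mathbf x'\in[N]^t$ and $\beta,\beta'\in[\tau,1]^t$ such that*
$$\Big\|\sum_k\beta_ku_k(x_k)-\sum_k\beta'_ku_k(x'_k)\Big\|\le\tau^\gamma.\tag{3}$$

*Proof.* Choose $\eta>0$ so small that $\nu=1-(12t^2+3)\eta$ is positive and, if $D\ge1$, satisfies $\nu\log_2(m/D)>\gamma$. Put
$$K=\tau^{-\eta},\qquad\rho=\tau^\gamma,\qquad\sigma=K^{12t^2+2}\tau.$$
Then $K\sigma=\tau^\nu<1$. Choose $\tau_0$ so that $K\ge(4m)^m$. In particular, $\tau\le1/4$.

**Step 1: Choosing two interchangeable candidates for each index.** Label $z\in[-1,1]$ *negligible* if $|z|\le\rho^{m+1}$. Otherwise label it by its sign and by $\lfloor\log_K(1/|z|)\rfloor$. The number of labels is bounded independently of $\tau$. Non-negligible numbers with the same label have the same sign and are within a factor $K$ of each other.

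For each $k$ we will select two distinct candidates in $[N]$, with vectors $u_k,u_k'$. A *pattern* is a tuple $\pi=(\pi_1,\dots,\pi_t;S)$ with $\pi_k\in\{0,1,2\}$ and $S\subseteq[m]$. Its size is $\sum_k\pi_k+|S|$. A *realization* of $\pi$ is a matrix that contains, for $k=1,\dots,t$ in order,

- no column if $\pi_k=0$;
- either $u_k$ or $u_k'$ if $\pi_k=1$ (we say $k$ is *single*);
- the columns $u_k,u'_k$ if $\pi_k=2$ (we say $k$ is *doubled*).

These are followed by the scaled basis vectors $\rho e_l$, $l\in S$, in increasing order. We claim that the candidates can be selected so that:

> (∗) For each pattern of size $m$, the determinants of all its realizations have the same label.

Restrict index $k$ to its first $N_k$ candidates, and select the pairs in the order $k=t,\dots,1$. When treating $k$, form a list of the $N_1+\dots+N_{k-1}$ vectors of smaller indices, the pairs already selected, and the vectors $\rho e_l$. For each candidate $x$, tabulate the labels of $\det(u_k(x),y_1,\dots,y_{m-1})$ over all $y_1,\dots,y_{m-1}$ from this list.

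The number of possible tables is bounded in terms of $m,t,\gamma,N_1,\dots,N_{k-1}$. Define $N_1,N_2,\dots$ recursively to exceed these bounds, and let $N=\max_kN_k$. Two candidates then have the same table, and we select them. Exchanging them in any realization where $k$ is single preserves the label, which proves (∗).

Property (∗) survives renumbering the indices and swapping the names within pairs. So we may assume that, for each $k$, the vector $u_k$ is farthest from $\operatorname{span}(u_1,\dots,u_{k-1})$ among all $u_j,u'_j$ with $j\ge k$. Let $h_k$ be this distance. Put $g_k=\max\{h_k,\rho\}$ for $k\le t$, and $g_k=\rho$ for $k>t$. Then $1\ge g_1\ge g_2\ge\dots\ge\rho$.

**Step 2: A volume inequality.** For $\pi$ of size $m$, let $V(\pi)$ be the absolute determinant of its *standard* realization, in which all single columns are unprimed. For $\lambda\in(\{0\}\cup[\sigma,1])^t$, define
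$$\Lambda_\lambda(\pi)=\prod_{k:\pi_k=2}\lambda_k,\qquad\Phi(\lambda)=\max_\pi V(\pi)\Lambda_\lambda(\pi),\qquad F(\lambda)=\frac{\Phi(\lambda)}{\prod_k\max\{\lambda_k,\sigma\}}.$$
The pattern with $S=[m]$ shows that $\Phi(\lambda)\ge\rho^m$. We claim that $\lambda=\mathbf 0$ does not minimize $F$.

Take the vectors $u_k$ with $h_k>\rho$, which form an initial segment. By the Cauchy–Binet formula, some maximal minor of these columns is at least $2^{-m}$ times the product of their $h_k$ in absolute value. Completing the matrix with vectors $\rho e_l$ gives
$$\Phi(\mathbf 0)\ge2^{-m}g_1\cdots g_m.\tag{4}$$

For $0\le j<t$, let $\lambda^{(j)}$ consist of $j$ zeros followed by ones. Consider a standard realization with no doubled index in $[j]$. For each $k$, all its columns are within distance $g_k$ of the span of the vectors $u_l$ with $l<k$ and $u'_l$ with $j<l<k$, where $l\le t$. This span has dimension at most $k-1$ if $k\le j$, and at most $j+2(k-j-1)$ if $k>j$.

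If the columns of an $m\times m$ matrix are within $g$ of a subspace of dimension less than $i$, then its $i$-th singular value is at most $\sqrt m\,g$. Multiplying these bounds gives
$$\Phi(\lambda^{(j)})\le m^{m/2}g_1\cdots g_j\prod_{i=1}^{m-j}g_{j+\lceil i/2\rceil}.\tag{5}$$

Suppose that $\mathbf 0$ minimizes $F$. Then $\Phi(\mathbf 0)\le\sigma^{t-j}\Phi(\lambda^{(j)})$. Put $z_k=\log_{1/\tau}(g_k/\rho)\in[0,\gamma]$. Using (4), (5), and $2^mm^{m/2}\sigma^{t-j}\le\tau^{\nu(t-j)}$, we get
$$\nu(t-j)+\sum_{i=1}^{m-j}z_{j+i}\le\sum_{i=1}^{m-j}z_{j+\lceil i/2\rceil}\qquad(0\le j<t).\tag{6}$$
Let $Z(w)=\sum_{m-w<k\le m}z_k$ for integers $0\le w\le m$, and interpolate linearly. With $w=m-j$, the right side of (6) equals $2Z(w)-2Z(w/2)$. Thus
$$Z(w)\ge\nu(w-D)+2Z(w/2)\qquad(w=D+1,\dots,m).\tag{7}$$
If $D=0$, the case $w=1$ reads $0\ge\nu$, which is false.

If $D\ge1$, let $\psi(w)=w\log_2(w/D)-w+D$. This function is convex, vanishes at $D/2$ and $D$, and satisfies $\psi(w)=w-D+2\psi(w/2)$. Hence $Z\ge0\ge\nu\psi$ on $[D/2,D]$. If $Z\ge\nu\psi$ on $[D/2,w-1]$ for an integer $D<w\le m$, then (7) gives the inequality at $w$, and convexity gives it on $[w-1,w]$. By induction, $Z(m)\ge\nu\psi(m)$. Now (6) with $j=0$ yields
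$$m\gamma\ge\nu(m-D)+\nu\psi(m)=\nu m\log_2(m/D),$$
contrary to the choice of $\eta$. This proves the claim.

**Step 3: An approximate linear relation for each active index.** Among the minimizers of $F$, choose $\lambda$ with the smallest coordinate sum. It exists by compactness. By Step 2, the set $J=\{k:\lambda_k>0\}$ of *active* indices is nonempty.

Fix $k\in J$. We have $\lambda_k>\sigma$, since replacing $\lambda_k=\sigma$ by $0$ would not increase $F$. Also, some pattern $\pi$ attaining $\Phi(\lambda)$ has $\pi_k\le1$, since otherwise a small decrease of $\lambda_k$ would leave $F$ unchanged. This pattern doubles only indices in $J$, and $V(\pi)\ge\Phi(\lambda)\ge\rho^m$.

Increase $\pi_k$ by one. Every realization $(y_0,\dots,y_m)$ of the enlarged pattern satisfies Cramer's identity
$$\frac{\lambda_k}{V(\pi)}\sum_{i=0}^m(-1)^i\det(y_0,\dots,y_{i-1},y_{i+1},\dots,y_m)\,y_i=0.\tag{8}$$
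Each minor here realizes a pattern $\pi'$ with $\Lambda_\lambda(\pi')\ge\lambda_k\Lambda_\lambda(\pi)>0$. Call $\lambda_kV(\pi')/V(\pi)$ the *nominal size* of its term. By the maximality of $\pi$, every nominal size is at most 1.

Delete from (8) the terms whose minors are negligible. Their coefficients have magnitude at most $\rho$, so the remaining expression $R_k$ has norm at most $(m+1)\rho$. By (∗), it has the following properties.

1. Which terms remain, and the signs of their coefficients, do not depend on the realization. The magnitude of each remaining coefficient is within a factor $K$ of its nominal size.
2. The two columns of a doubled index are adjacent, and deleting either one leaves a realization of the same pattern. So either both terms are deleted, or both remain with opposite signs and equal nominal size. In the latter case we call them a *surviving pair*.
3. Every term of index $k$ remains and has nominal size $\lambda_k$, because its minor realizes $\pi$.

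**Step 4: Combining the relations.** Take the $2|J|$ expressions $R_k$ and $-R_k$, $k\in J$. Each will get its own realization. Multiply each expression, together with its nominal sizes, by a factor from $\{K^{-6},K^{-12},\dots,K^{-12t^2}\}$.

Choose these factors one at a time, so that surviving pairs of the same index in different expressions have nominal sizes differing by a factor of at least $K^3$. This is possible because each earlier expression excludes at most one factor per index. Fewer than $2t^2$ factors are therefore excluded at each step.

Suppose that $j\in J$ has a surviving pair, and let $\mu_j$ be the largest nominal size of such a pair. That pair has coefficients of magnitude at least $\mu_j/K$. All other pairs of $j$ contribute at most $2t\mu_j/K^2\le\mu_j/(2K)$ in magnitude to either coefficient. In total, the pairs of $j$ thus give one candidate a coefficient at least $\mu_j/(2K)$, and the other a coefficient at most $-\mu_j/(2K)$. Call these candidates $x_j$ and $x_j'$, respectively. This choice does not depend on the realizations.

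If $j\in J$ has no surviving pair, name its two candidates $x_j,x'_j$ in either order. If $j\notin J$, it is never doubled, and we let $x_j=x'_j$ be the candidate with vector $u_j$. Since $J$ is nonempty, $\mathbf x\ne\mathbf x'$.

Now choose the realizations. For a single column of index $j$, use $u_j(x_j)$ if its coefficient is positive, and $u_j(x_j')$ otherwise. Property 1 makes this rule well defined. The sum of all the expressions then takes the form
$$\sum_j\beta_ju_j(x_j)-\sum_j\beta'_ju_j(x_j'),\qquad0\le\beta_j,\beta'_j\le2tK^{-5}\le\tfrac12,$$
and its norm is at most $2t(m+1)K^{-6}\rho\le\rho$.

It remains to bound the weights from below. Let $k\in J$. If $k$ is doubled in $R_k$, property 3 gives $\mu_k\ge K^{-12t^2}\sigma=K^2\tau$, so $\beta_k,\beta'_k\ge\tau$. If $k$ is single in $R_k$, one of $R_k,-R_k$ contributes at least $K\tau$ to $\beta_k$, and the other contributes at least $K\tau$ to $\beta'_k$. Finally, for $j\notin J$, add $\tau$ to both $\beta_j$ and $\beta'_j$. This leaves the sum unchanged and proves (3). ∎

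***Proof of Theorem 3.*** By monotonicity, we may replace $\delta$ by $\max\{\delta,4\ln(8d)/n\}$. Since $n\ge1/c$ and $\gamma\ge1$, the hypotheses persist with $c$ multiplied by a constant.

Let $P_i=Q_{id}(1)$. The vectors with sum zero supported on the support of $P_i$, with squared norm $\sum_yv(y)^2/P_i(y)$, form a Euclidean space of dimension at most $m$. For $k<d$, Definition 1 gives $e^{-\epsilon}P_i\le Q_{ik}(x)\le e^\epsilon P_i$ for every $x$, because $\Theta$ is a product set. Hence
$$u_{ik}(x)=\frac{Q_{ik}(x)-P_i}{2\epsilon}$$
lies in the unit ball of this space.

Apply Lemma 4 to each user with $t=d-1$ and $\tau=2dN^{2d}\delta$. For small $c$, we have $\tau\le\tau_0$. Some pair $(\mathbf x,\mathbf x')$ is returned for a set $G$ of at least $n/N^{2d}$ users. Extend both lists by $x_d=x'_d=1$.

For $i\in G$, divide the weights from Lemma 4 by $d$, and give the remaining probability to index $d$. All resulting probabilities are at least $\tau/d\ge2\delta n/|G|$. By (3), the two output mixtures are at distance at most $2\epsilon\tau^\gamma/d\le\epsilon\tau^\gamma$. Both are at least $e^{-\epsilon}P_i$, so their $\chi^2$ divergence is at most $3\epsilon^2\tau^{2\gamma}$. The sum over $G$ is at most
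$$3(2dN^{2d})^{2\gamma}\,n\epsilon^2\delta^{2\gamma},$$
which is at most $1/2$ for small $c$. Lemma 3 completes the proof. ∎

***Proof of Corollary 1.*** For $q=q_L+1$, we have $(2^L-1)(q-d)\ge d-1+2^{L-1}$, which is the condition of Theorem 2. For $q=q_L-1\ge d$, we have $2^L(q-d)<q-1$. Theorem 3 then applies with some $\gamma>L$, and any $0<\xi<\frac1{2L}-\frac1{2\gamma}$ works. Smaller $q$ follow by monotonicity. ∎

### C. The Lower Bound for $d$ Symbols

We need the following fact about matrices. A *cycle* of length $h\ge1$ is a sequence of distinct indices $j_1,\dots,j_h$. Its weight in a matrix $(c_{jk})$ is $|c_{j_1j_2}\cdots c_{j_hj_1}|$.

**Lemma 5.** *There is $C=C(d)\ge1$ with the following property. Let $\mu>0$, and take a square matrix of order at most $d$. If, for all $h\ge1$, its principal minors of order $h$ have magnitude at most $\mu^h$, then each cycle of length $h$ has weight at most $(C\mu)^h$.*

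*Proof.* Suppose not. After rescaling, there is a sequence of matrices of the same order whose largest cycle weight is 1 and whose principal minors tend to zero.

In each matrix, let $p_j$ be the largest absolute product of entries along a walk starting at $j$, allowing the empty walk. Then $1\le p_j<\infty$ and $|c_{jk}|p_k\le p_j$. Replacing $c_{jk}$ by $c_{jk}p_k/p_j$ preserves cycle weights and principal minors, and bounds all entries by 1 in magnitude.

A subsequence now converges to a matrix whose principal minors all vanish and which has a cycle of weight 1. Take a shortest cycle of nonzero weight in this matrix. The principal submatrix on its indices has no other nonzero entries, since any such entry would create a shorter cycle. Its determinant is therefore nonzero, a contradiction. ∎

We also use the product Ramsey theorem [14, Ch. 5] in the following form. For any $d$ and any finite number of colors, there is $N$ such that every coloring of $\binom{[N]}2^d$ is constant on $\prod_k\binom{T_k}2$, for some three-element sets $T_1,\dots,T_d\subseteq[N]$.

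***Proof of Theorem 4(c).*** We claim that there are $N$ and $\tau>0$, depending only on $d$, with the following property. For any probability vectors $u_k(x)\in\mathbb R^d$, $k\in[d]$, $x\in[N]$, there are lists $\mathbf x,\mathbf x'$ differing in exactly one coordinate, and probability vectors $\beta,\beta'$ with entries at least $\tau$, such that
$$\sum_k\beta_ku_k(x_k)=\sum_k\beta_k'u_k(x'_k).\tag{9}$$
This conclusion is preserved under limits. We may therefore assume that $U(\mathbf x)=\det(u_1(x_1),\dots,u_d(x_d))$ never vanishes.

Let $\eta=1/(2Cd)$, with $C$ from Lemma 5. Color each tuple $(\{x_k<x_k'\})_{k\in[d]}$ as follows. Record the sign of $U(\mathbf x)$. For each $k$, also record which of
$$(0,\eta),\quad[\eta,1],\quad(1,1/\eta],\quad(1/\eta,\infty)$$
contains the factor by which $|U(\mathbf x)|$ changes when $x_k$ is replaced by $x_k'$.

Apply the Ramsey theorem and keep the two smallest elements of each $T_k$. Every list formed from kept elements is the lower corner of a tuple of the common color. We can therefore name the kept vectors $u_k,u'_k$ so that, whichever kept vectors fill the other columns, replacing $u_k$ by $u'_k$ multiplies $U$ by a factor that is always in $[\eta,1]$ or always in $(0,\eta)$. Call $k$ *slow* in the first case and *fast* in the second.

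Write $u'_j=\sum_kc_{jk}u_k$. The principal minor of $(c_{jk})$ on a set $S$ is the factor by which $U$ changes when all indices in $S$ are replaced. It lies in $(0,1]$, and it is at most $\eta^{|S|}$ if all indices in $S$ are fast. Apply Lemma 5 to the whole matrix and to its submatrix of fast indices. Every cycle has weight at most $C^d$, and a cycle of $h$ fast indices has weight at most $(2d)^{-h}$.

Each row sums to 1, so its largest entry in magnitude is at least $1/d$. Following these largest entries from row to row leads to a cycle, of some length $h$, with weight at least $d^{-h}$. This cycle must contain a slow index $j$. The bound $C^d$ on its weight then gives $\max_k|c_{jk}|\le B:=(Cd)^d$. Also $c_{jj}\ge\eta$, since $j$ is slow. All coefficients in
$$u'_j+(B+1)\sum_{k\ne j}u_k=c_{jj}u_j+\sum_{k\ne j}(B+1+c_{jk})u_k$$
are thus at least $\eta$. The two sides have the same coefficient sum, which is at most $d(B+1)$. Normalizing proves (9) with $\tau=\eta/(d(B+1))$.

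Apply the claim to the vectors $Q_{ik}(x)$ of each user. The same pair of lists works for at least $n/N^{2d}$ users. For $\delta=\tau/(2N^{2d})$ and $n\ge4\ln(8d)/\delta$, Lemma 3 applies with all divergences equal to zero. It gives $r^d(\delta)\ge b^2/(32N^2)$, and monotonicity extends this to smaller $\delta$. Privacy was not used. ∎
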